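# On the number of linear forms in disjunctions of bounded size

Claude

*Autonomous unpublished manuscript*

## Abstract

With two integer variables, every facet of a mixed-integer hull is a crooked cross cut, so it comes from a disjunction of bounded size in two integral linear forms. We ask how many forms are needed with $n\ge 2$ integer variables, if the size of the disjunction may depend on $n$ but not on the data. When atoms whose affine hull has no integer point may be discarded, the answer is exactly $3\cdot 2^{n-2}-1$. The lower bound holds with or without this rule, and the upper bound holds without it for $n\le 4$. With one form fewer, the required size can be exponential in the encoding length. In particular, three integer variables need five forms, and for $k\ge3$ no finite family of finite rational disjunctions in $k$ forms gives the $k$-dimensional lattice closure. The upper bound rests on an extension of the flatness theorem: an open convex set without integer points has $3\cdot 2^{n-2}-1$ directions such that each of its lattice sections is flat in one of them. This number is also best possible.

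## 1 Introduction

Let
$$P=\{(x,y)\in\mathbb Z^n\times\mathbb R^m : Ax+Gy\le b\}$$
be a mixed-integer set with rational data, and let $P^{LP}$ be its linear relaxation. A *form* is an integral row vector, regarded as a linear function.

A *pattern of dimension $N$ and size $s$* is a family of polyhedra $D_1,\dots,D_r\subseteq\mathbb R^N$ whose union contains $\mathbb Z^N$, each defined by some members of a common list of at most $s$ inequalities
$$az\le\beta,\qquad a\in\mathbb Z^N,\quad \|a\|_\infty\le s,\quad \beta\in\mathbb Z. \tag{1}$$
The right-hand sides are unrestricted. Substituting $N$ forms, the rows of a matrix $\Pi\in\mathbb Z^{N\times n}$, gives a disjunction with *atoms*
$$D_k(\Pi)=\{x\in\mathbb R^n:\Pi x\in D_k\}.$$
An atom is *void* if its affine hull contains no integer point, as happens when it implies $2x_1=1$. The atoms that are not void still cover $\mathbb Z^n$.

An inequality is an *$(N,s)$-cut* for $P$ if, for some such pattern and some $\Pi$, it is valid for $P^{LP}\cap(D_k(\Pi)\times\mathbb R^m)$ whenever $D_k(\Pi)$ is not void. The cut is *plain* if this holds for the void atoms as well.

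For example, split cuts [3] are plain $(1,2)$-cuts, and the $t$-branch split cuts of Li and Richard [12] are plain $(t,2t)$-cuts. Crooked cross (CC) cuts [4] are plain $(2,6)$-cuts, obtained from the pattern
$$\{z_1\le0,\ z_2\le z_1\},\quad \{z_1\le 0,\ z_2\ge z_1+1\},\quad \{z_1\ge1,\ z_2\le0\},\quad\{z_1\ge1,\ z_2\ge1\}$$
and its integral translates.

Split cuts give $\operatorname{conv}(P)$ when $n=1$, and Dash, Dey and Günlük [5] proved that CC cuts give $\operatorname{conv}(P)$ when $n=2$. In both cases $n$ forms and a pattern of fixed size suffice, whatever the data. We ask for the least $N$ such that, for some $s$ depending only on $n$, every rational valid inequality for every $P$ with $n$ integer variables is an $(N,s)$-cut. For $n\ge2$ the answer is
$$\nu(n)=3\cdot2^{n-2}-1,$$
so the sequence $1,2$ continues with $5,11,23,\dots$.

The closest earlier work is that of Dash, Dobbs, Günlük, Nowicki and Świrszcz [6]. They show that every facet is a $t$-branch split cut for some $t$ depending only on $n$, and that $t$ must grow exponentially. Their lower bound counts split sets. It does not bound $N$, because a pattern of dimension $n$ may involve any fixed number of split sets. For plain cuts, the bound $N\ge n$ follows from Dash, Günlük and Morán [7]. We know of no earlier result that excludes $N=n$.

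In Section 2 we prove that $\nu(n)$ flat directions serve all lattice sections of an open lattice-free convex set simultaneously. In Section 3 we deduce that $\nu(n)$ forms suffice, and that the cuts can be taken plain when $n\le4$. We do not know whether they can be taken plain when $n\ge5$. Section 4 gives the matching lower bound, which applies to all $(N,s)$-cuts, plain or not. In Section 5 we show that the characterization of the CC closure in [5] has no analogue in higher dimensions. Section 6 treats matrices of low rank and lattice reformulations.

## 2 A flatness theorem for all lattice sections

In this section $K\subseteq\mathbb R^n$ is a nonempty open convex set with $K\cap\mathbb Z^n=\emptyset$. The width of a nonempty set $S$ along a form $\pi$ is
$$w(\pi,S)=\sup_{x\in S}\pi x-\inf_{x\in S}\pi x.$$
We use Khinchine's flatness theorem (see [9]) in the following version. There is an integer $\varphi=\varphi(n)\ge2$ such that, for $1\le d\le n$, every nonempty open convex subset of $\mathbb R^d$ without integer points has width at most $\varphi$ along some nonzero form. This follows from the usual version for convex bodies: the set is an increasing union of bodies, and only finitely many forms have width at most $\varphi$ on the first one.

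A *section* is a rational affine subspace $E$ that meets both $\mathbb Z^n$ and $K$. Every section has positive dimension. Write $V(E)=E-E$, and call two sections *parallel* if they have the same $V(E)$. A form $\pi$ is *$\tau$-flat on $E$* if
$$\pi\text{ is not constant on }E\qquad\text{and}\qquad w(\pi,K\cap E)\le\tau .$$
A set of forms is $\tau$-flat on $E$ if one of its members is. As $K$ is open, a form that is not constant on $E$ has positive width on $K\cap E$.

A form is *primitive on* a rational subspace $V$ if it maps $V\cap\mathbb Z^n$ onto $\mathbb Z$. The lattice $V(E)\cap\mathbb Z^n$ is a direct summand of $\mathbb Z^n$. Hence the flatness theorem gives, for each section $E$, a form that is primitive on $V(E)$ and $\varphi$-flat on $E$.

Lenstra's algorithm [11] chooses a new flat direction in each section that it visits. The recent algorithm of Luo [13], whose search tree has $2^{O(n)}$ nodes, also chooses directions node by node. We show that one short list contains a flat direction for every section.

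**Theorem 2.1.** *Let $n\ge2$ and $\omega=2^{2^{n-2}+n}\varphi$.*

*(i) For $1\le d\le n$, some set of at most $2^{n-d+1}-1$ forms is $2^{n-d}\varphi$-flat on every section of dimension at least $d$.*

*(ii) Some set of at most $\nu(n)$ forms is $\omega$-flat on every section.*

The *residues* of a section are the classes modulo $2\mathbb Z^n$ of its integer points. A section of dimension $d$ has exactly $2^d$ residues. Parallel sections with a common residue have the same residues. For a family $\mathcal U$ of sections, let $R(\mathcal U)$ be the set of all residues of its members.

**Lemma 2.2.** *If sections $E,E'$ have a common residue, then their midpoint $M=\frac12(E+E')$ is a section, $V(M)=V(E)+V(E')$, and every form $\pi$ satisfies*
$$2w(\pi,K\cap M)\ge w(\pi,K\cap E)+w(\pi,K\cap E'). \tag{2}$$
*A form that is $\tau$-flat on $M$ is $2\tau$-flat on $E$ or on $E'$.*

*Proof.* The midpoint of two congruent integer points is integral, so $M$ meets $\mathbb Z^n$. By convexity, $K\cap M$ contains $\frac12((K\cap E)+(K\cap E'))$. Thus $M$ is a section and (2) holds. A form that does not vanish on $V(E)+V(E')$ is nonconstant on $E$ or on $E'$, which together with (2) gives the last claim. ∎

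Call a finite family $\mathcal U$ of sections of the same dimension *midpoint-closed* if any two members with a common residue are parallel and have their midpoint in $\mathcal U$. The next proof adapts the tightening and parity argument behind the theorem of Doignon, Bell and Scarf [8, 2, 15].

**Lemma 2.3.** *Let $\mathcal U$ be a midpoint-closed family of $d$-dimensional sections. There is a set $H$ of at most $|R(\mathcal U)|/2^d$ pairs $(V,\pi)$, where $V$ is a $d$-dimensional rational subspace and $\pi$ is primitive on $V$, with the following property. For every $E\in\mathcal U$ there is a pair $(V(E),\pi)\in H$ such that $\pi$ is $\varphi$-flat on $E$.*

*Proof.* For each $E\in\mathcal U$ choose a form $\pi_E$ that is primitive on $V(E)$ and $\varphi$-flat on $E$. Consider the finitely many triples $(V(E),\pi_E,\theta)$ in which $\theta\le\varphi$ and $\theta=w(\pi_E,K\cap E')$ for some $E'\in\mathcal U$ parallel to $E$. Each such $\theta$ is positive. Say that $(V,\pi,\theta)$ *serves* $E$ if $V(E)=V$ and $w(\pi,K\cap E)\le\theta$. Every member of $\mathcal U$ is served by some triple. Among the sets of triples that serve all of $\mathcal U$, choose a set $T$ minimizing the sum of the numbers $\theta$.

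Each $(V,\pi,\theta)\in T$ has a *witness*: a member $E\in\mathcal U$ that it serves, that no other triple of $T$ serves, and that satisfies $w(\pi,K\cap E)=\theta$. Otherwise we could delete the triple, or lower $\theta$ to the largest width among the members that it alone serves.

Suppose that witnesses $E,E'$ of two different triples have a common residue. Then they are parallel, and their midpoint $M$ belongs to $\mathcal U$. Let $(V,\pi,\theta)\in T$ serve $M$, so that $V=V(E)=V(E')$. The width $w(\pi,K\cap E)$ equals $\theta$ if $E$ is the witness of this triple, and exceeds $\theta$ otherwise. The same is true for $E'$. At least one of the two widths exceeds $\theta$, so (2) gives $w(\pi,K\cap M)>\theta$, a contradiction.

The witnesses therefore have disjoint sets of residues, and $2^d|T|\le|R(\mathcal U)|$. Dropping the last entry of each triple gives $H$. ∎

**Lemma 2.4.** *Let $\Gamma$ be a set of forms that is $(\tau/2)$-flat on every section of dimension greater than $d$. Then the family $\mathcal U$ of $d$-dimensional sections on which $\Gamma$ is not $\tau$-flat is midpoint-closed.*

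*Proof.* We first show, for $e=n,n-1,\dots,d$, that there are finitely many $e$-dimensional sections such that each member of $\mathcal U$ lies in one of them. For $e=n$ take $\mathbb R^n$. Let $B$ be one of the sections obtained for some $e>d$, and let $\pi\in\Gamma$ be $(\tau/2)$-flat on $B$. If $E\in\mathcal U$ lies in $B$, then $w(\pi,K\cap E)\le\tau/2$, so $\pi$ is constant on $E$. Its value $\gamma$ is an integer in the bounded interval $\pi(K\cap B)$. Thus $E$ lies in one of finitely many sections $B\cap\{\pi x=\gamma\}$ of dimension $e-1$. The case $e=d$ shows that $\mathcal U$ is finite.

Now let $E,E'\in\mathcal U$ have a common residue, and let $M$ be their midpoint. If they are not parallel, then $\dim M>d$. By Lemma 2.2, $\Gamma$ is then $\tau$-flat on $E$ or on $E'$, which is impossible. So they are parallel. Each $\pi\in\Gamma$ is either constant on each of $E,E',M$, or has width greater than $\tau$ on both $K\cap E$ and $K\cap E'$. By (2), $M\in\mathcal U$. ∎

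*Proof of Theorem 2.1.* (i) Start with $\Gamma_{n+1}=\emptyset$. Given $\Gamma_{d+1}$, apply Lemma 2.4 with $\tau=2^{n-d}\varphi$, and add the at most $2^{n-d}$ forms supplied by Lemma 2.3. The resulting set $\Gamma_d$ is $\tau$-flat on all sections of dimension at least $d$, and $|\Gamma_d|\le 1+2+\dots+2^{n-d}$.

(ii) We keep $\Gamma_3$, which has at most $2^{n-2}-1$ members, and show that planes and lines together need at most $2^{n-1}$ further forms.

For $\tau\ge2^{n-2}\varphi$, let $\mathcal U(\tau)$ be the family of two-dimensional sections on which $\Gamma_3$ is not $\tau$-flat. By Lemma 2.4 it is midpoint-closed, so $|R(\mathcal U(\tau))|$ is a multiple of $4$ between $0$ and $2^n$. The set $R(\mathcal U(\tau))$ can only shrink as $\tau$ grows. Hence for some $\tau=2^{n-2+j}\varphi$ with $0\le j\le2^{n-2}$,
$$R(\mathcal U(\tau))=R(\mathcal U(2\tau))=:R .$$

Let $H$ be given by Lemma 2.3 for $\mathcal U(\tau)$. For each $(V,\pi)\in H$, choose a *companion* form that is primitive on the line $V\cap\ker\pi$. The companion is $1$-flat on every one-dimensional section parallel to this line, because $K$ meets such a section between two consecutive integer points. Let $\Gamma'$ consist of $\Gamma_3$, the forms in $H$, and their companions. Then $|\Gamma'|\le|\Gamma_3|+|R|/2$, and $\Gamma'$ is $\tau$-flat on all sections of dimension at least two.

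Let $\mathcal L$ be the family of one-dimensional sections on which $\Gamma'$ is not $2\tau$-flat. We claim that $R(\mathcal L)\cap R=\emptyset$. Otherwise some $\ell\in\mathcal L$ shares a residue with some $E\in\mathcal U(2\tau)$. Let $M$ be their midpoint. Since $\Gamma_3$ is $2\tau$-flat on neither $\ell$ nor $E$, Lemma 2.2 shows that it is not $\tau$-flat on $M$. Therefore $\dim M=2$ and $M\in\mathcal U(\tau)$.

Choose $(V(M),\pi)\in H$ with $\pi$ being $\varphi$-flat on $M$. By (2), $w(\pi,K\cap\ell)\le2\varphi\le2\tau$, so $\pi$ must be constant on $\ell$. Then $V(\ell)=V(M)\cap\ker\pi$, and the companion is $1$-flat on $\ell$. This contradicts $\ell\in\mathcal L$ and proves the claim.

By Lemmas 2.4 and 2.3, at most $|R(\mathcal L)|/2$ further forms provide a $\varphi$-flat form for every member of $\mathcal L$. The resulting set is $2\tau$-flat on all sections, where $2\tau\le\omega$, and its cardinality is at most
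$$|\Gamma_3|+\frac{|R|+|R(\mathcal L)|}{2}\le2^{n-2}-1+2^{n-1}=\nu(n).\qquad∎$$

## 3 Mixed-integer sets with $n$ integer variables

We now pass from flat directions to cuts. The reduction to an open lattice-free set is taken from [5, Lemma 2.1], and the recursion follows Lenstra [11].

**Theorem 3.1.** *If $n\ge2$, then every rational inequality valid for $P$ is a $(\nu(n),4n\omega^n)$-cut. The pattern can be chosen so that each of its inequalities is a bound on a single variable.*

*Proof.* Let $S$ be the projection onto the $x$-space of the points of $P^{LP}$ that violate the inequality. Then $S\cap\mathbb Z^n=\emptyset$. If $S=\emptyset$, the pattern consisting of the whole space suffices, so assume $S\neq\emptyset$. By Fourier–Motzkin elimination, $S=\{x:A_1x\le b_1,\ A_2x<b_2\}$ with integral data. The open convex set
$$K=\{x:A_1x<b_1+\mathbf 1,\ A_2x<b_2\}$$
contains $S$ and has no integer point. It suffices to find a disjunction in which every atom is void or disjoint from $K$.

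Put $N=\nu(n)$. Let the rows $\pi_1,\dots,\pi_N$ of $\Pi$ be the forms from Theorem 2.1(ii), padded with zero rows if necessary. We build a tree of subsets of $\mathbb R^N$ with root $\mathbb R^N$. Consider a node $D$ defined by equations of the type $z_i=\gamma$, and put $E=\{x:\Pi x\in D\}$. If $E$ misses $\mathbb Z^n$ or misses $K$, then $D$ is a leaf. Otherwise $E$ is a section. Choose a form $\pi_i$ that is $\omega$-flat on $E$, write $\pi_i(K\cap E)=(\alpha,\beta)$, and give $D$ the children
$$D\cap\{z_i\le\lfloor\alpha\rfloor\},\qquad D\cap\{z_i\ge\lceil\beta\rceil\},\qquad D\cap\{z_i=\gamma\}\quad(\gamma\in\mathbb Z,\ \alpha<\gamma<\beta).$$
The first two children are leaves, and their atoms miss $K$. The remaining children, at most $\omega$ in number, are treated recursively.

The children of a node contain all its integer points, so the leaves form a pattern. Each recursive step lowers $\dim E$ by one. Hence at most $n\omega^{n-1}$ nodes have children, and each introduces at most $2\omega+2\le4\omega$ inequalities. ∎

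If every form used in this tree is primitive on the corresponding space $V(E)$, then every subspace $E\cap\{\pi_ix=\gamma\}$ contains an integer point. In that case all atoms miss $K$, and the cut is plain. In low dimension this can be arranged with the same number of forms.

**Proposition 3.2.** *If $2\le n\le4$, then every rational inequality valid for $P$ is a plain $(\nu(n),4n\varphi^{2n})$-cut.*

*Proof.* We build the tree with primitive forms that are $\varphi^2$-flat where they are used. At the root use a primitive $\varphi$-flat form $\pi_1$. For $n=2$, one companion form completes the tree.

For $n=3$, the sections $\{\pi_1x=\gamma\}$ form a midpoint-closed family of planes. Lemma 2.3 gives at most $8/4=2$ forms for them. With their companions and $\pi_1$, we use at most five forms.

Let $n=4$, and put $E_\gamma=\{\pi_1x=\gamma\}$ for $\gamma\in\mathbb Z$. If at most two of these hyperplanes meet $K$, apply the three-dimensional construction in each and extend its forms to $\mathbb Z^4$. This uses at most $1+5+5=11$ forms.

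Otherwise the hyperplanes that meet $K$ are $E_a,\dots,E_{a'}$ with $2\le a'-a\le\varphi$. Let $\pi_2$ be primitive on $\ker\pi_1$ and $\varphi$-flat on $E_{a+1}$. Each $E_\gamma$ in this list has weight at least $1/\varphi$ in some convex combination of members of the list that equals $E_{a+1}$. As in (2), it follows that $\pi_2$ is $\varphi^2$-flat on all of them. The sections $\{\pi_1x=\gamma,\ \pi_2x=\gamma'\}$ then form a midpoint-closed family of planes. Lemma 2.3 gives at most four forms for them, and with companions we use at most $2+4+4=10$ forms. ∎

## 4 Mixed-integer sets that need many forms

The exponential lower bound in [6] places planar obstructions over the vertices of a cube. We also use binary layers, but each node of the resulting tree gets its own flat direction. We choose these directions so that they satisfy no linear relation with small integer coefficients.

**Theorem 4.1.** *Let $n\ge2$. For every integer $L\ge2$ there is a mixed-integer set $P_L\subseteq\mathbb Z^n\times\mathbb R$, of encoding length $O(\log L)$ for fixed $n$, such that $y\le0$ defines a facet of $\operatorname{conv}(P_L)$ and the following holds. If $1\le N<\nu(n)$, $s\geq 1$ and*
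$$L>12N^2(N!)^2s^{2N+3}, \tag{3}$$
*then some point of $P_L^{LP}$ with $y>0$ satisfies all $(N,s)$-cuts.*

Number the nodes of the complete binary tree of depth $n$ by $1,\dots,2^{n+1}-1$, so that the children of $j$ are $2j$ and $2j+1$. The depth of $j$ is $h(j)=\lfloor\log_2j\rfloor$. Put
$$J=2^{n-1},\qquad q=L^J-1.$$
For $1\le j<J$, the integers $q^j$ and $L^{J-j}$ are coprime. Choose integers $\alpha_j,\beta_j$ with $q^j\beta_j-L^{J-j}\alpha_j=1$ and $0\le\beta_j<L^{J-j}$. Starting from $u_1=e_1$, define for $j<J$
$$u_{2j}=u_{2j+1}=q^ju_j+L^{J-j}e_{h(j)+2},\qquad r_j=\alpha_ju_j+\beta_je_{h(j)+2}. \tag{4}$$
Then
$$e_{h(j)+2}=q^jr_j-\alpha_ju_{2j}. \tag{5}$$
For $J\le j<2^n$ put $r_j=u_j$. By induction, $u_j$ is a primitive integer vector supported on the first $h(j)+1$ coordinates.

Let $B_j=\{u_j,e_{h(j)+2},\dots,e_n\}$ for $j<2^n$, and let $B_j=\emptyset$ for the leaves. Each $B_j$ is a basis of the lattice $\operatorname{span}(B_j)\cap\mathbb Z^n$. For $j<2^n$ we have $B_{2j}=B_{2j+1}$, and $B_{2j}\cup\{r_j\}$ is another basis of the lattice generated by $B_j$.

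Define integer points by $p_1=0$, $p_{2j}=p_j$ and $p_{2j+1}=p_j+r_j$. For $j<2^n$ put
$$E_j=p_j+\operatorname{span}(B_j),\qquad X_j=\{p_j+\tfrac13r_j,\ p_j+\tfrac23r_j\}\cup\{p_j+\tfrac13r_j+Lv:v\in B_{2j}\}.$$
Finally, let
$$K_L=\operatorname{conv}\Big(\bigcup_{j<2^n}X_j\Big),\qquad Y=\{p_j:j\text{ is a leaf}\},$$
$$P_L^{LP}=\operatorname{conv}\big((K_L\times\{1\})\cup(Y\times\{0\})\big)+\operatorname{cone}\{(0,-1)\}.$$
For fixed $n$, this polyhedron has a bounded number of generators, each of encoding length $O(\log L)$. It therefore has an inequality description of encoding length $O(\log L)$.

**Lemma 4.2.** *We have $K_L\cap\mathbb Z^n=\emptyset$ and $P_L=Y\times(-\infty,0]$. Moreover, $\operatorname{conv}(Y)$ is full-dimensional.*

*Proof.* Attach the set $X_j$ to each inner node $j$, and the point $p_j$ to each leaf $j$. Suppose that an integer point $x$ is a convex combination, with positive weights, of points attached to the subtree of an inner node $j$. Then $x\in E_j$, and the coefficient of $r_j$ in $x-p_j$, in the basis $B_{2j}\cup\{r_j\}$, is an integer. This coefficient is $0$ on the subtree of $2j$, is $1$ on the subtree of $2j+1$, and is $\frac13$ or $\frac23$ on $X_j$. Hence all points of the combination belong to the subtree of a single child.

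Descending from the root, we find that an integral convex combination uses only one point, which belongs to $Y$. This proves the first two claims. For the third, $Y$ contains $p_j$ and $p_j+r_j$ for every inner node $j$, and the vectors $r_j$ along a path from the root to a leaf form a basis of $\mathbb Z^n$. ∎

We use all nodes of depth at most $n-2$, together with one child of each node of depth $n-2$:
$$I=\{1,\dots,J-1\}\cup\{2j:J/2\le j<J\},\qquad |I|=\nu(n).$$

**Lemma 4.3.** *Let $W,\Delta\ge1$ and $L>6W\Delta$. Let $I'\subseteq I$. For $j\in I'$, let $g_j$ be a form that is not constant on $E_j$ and satisfies $w(g_j,K_L\cap E_j)\le W$. If $\sum_{j\in I'}\lambda_jg_j=0$ for integers $\lambda_j$ with $|\lambda_j|\le\Delta$, then all $\lambda_j$ are zero.*

*Proof.* We have $X_j\subseteq K_L\cap E_j$. For $v\in B_{2j}$ this gives $L|g_jv|\le W<L$, so $g_jv=0$. Therefore $\mu_j=g_jr_j$ is a nonzero integer, and $|\mu_j|\le3W$. Put $c_j=\lambda_j\mu_j$ for $j\in I'$, and $c_j=0$ for $j\in I\setminus I'$. Then $|c_j|<L/2$, and it suffices to show that every $c_j$ is zero.

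For $j\in I'$ with $j<J$, equation (5) and the definition of $B_{2j}$ give
$$g_je_{h(j)+2}=\mu_jq^j,\qquad g_je_i=0\quad\text{for }i>h(j)+2. \tag{6}$$
In particular, $g_je_n\equiv0\pmod q$ for these $j$.

For $2j\in I'$ with $J/2\le j<J$, equation (4) gives $\mu_{2j}=g_{2j}u_{2j}\equiv L^{J-j}g_{2j}e_n\pmod q$. Since $L^J\equiv1\pmod q$, we obtain $g_{2j}e_n\equiv\mu_{2j}L^j\pmod q$. Evaluating the relation at $e_n$ now yields
$$\sum_{j=J/2}^{J-1}c_{2j}L^j\equiv0\pmod q .$$
The absolute value of this sum is less than $\frac L2\cdot\frac{L^J-1}{L-1}\le q$, so the sum is zero. Its lowest nonzero coefficient would have to be divisible by $L$. Hence $c_{2j}=0$ for $J/2\le j<J$.

We treat the depths $h=n-2,\dots,0$ in this order. Suppose that the coefficients at all depths greater than $h$ vanish. Evaluating the relation at $e_{h+2}$ and using (6) gives $\sum_{h(j)=h}c_jq^j=0$. Since $|c_j|<q$, the coefficients at depth $h$ vanish as well. ∎

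*Proof of Theorem 4.1.* By Lemma 4.2, $y\le0$ defines a facet. Fix a pattern of dimension $N$ and size $s$, and a matrix $\Pi$. We claim that, under (3),
$$\text{some atom that is not void meets }K_L. \tag{7}$$
Suppose not. By Lemma A.1 in the Appendix, for each $j\in I$ the pattern has an inequality with normal $a^j$ such that $g_j=a^j\Pi$ is not constant on $E_j$ and
$$w(g_j,K_L\cap E_j)\le W:=2N^2N!\,s^{N+3}.$$
As $|I|>N$, the vectors $a^j\in\mathbb Z^N$ are linearly dependent. By Cramer's rule they satisfy a nontrivial integral relation with coefficients at most $\Delta:=N!\,s^N$ in absolute value. The forms $g_j$ satisfy the same relation. Condition (3) says that $L>6W\Delta$, so this contradicts Lemma 4.3 and proves (7).

We finish with a height argument of the kind used by Cook, Kannan and Schrijver [3]. Fix $\bar x$ in the interior of $\operatorname{conv}(Y)$. Since $K_L$ is bounded, there is an $\epsilon\in(0,1)$ such that $(\bar x-\epsilon x)/(1-\epsilon)\in\operatorname{conv}(Y)$ for all $x\in K_L$. Every $(N,s)$-cut is valid on $Y\times\{0\}$, and by (7) it is valid at some point $(x,1)$ with $x\in K_L$. It is therefore valid at the point $(\bar x,\epsilon)\in P_L^{LP}$. ∎

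Combining Theorem 4.1 with Theorem 3.1 and Proposition 3.2 answers the question in the introduction.

**Corollary 4.4.** *Let $n\ge2$. There is an $s$ such that every rational valid inequality for every $P$ with $n$ integer variables is an $(N,s)$-cut if and only if $N\ge3\cdot2^{n-2}-1$. For plain cuts this condition is necessary for all $n\geq 2$, and sufficient for $n\le4$.*

The same construction shows that the counts in Section 2 are exact.

**Corollary 4.5.** *The number of forms in Theorem 2.1(ii), and in Theorem 2.1(i) for $d\ge2$, cannot be lowered, even if the width bound is replaced by an arbitrary function of $n$.*

*Proof.* Given a width bound $W\ge1$, take $L>6W$. A small open convex neighborhood $K$ of the polytope $K_L$ has no integer point, and each $E_j$ is a section of $K$ of dimension $n-h(j)$. By Lemma 4.3 with $\Delta=1$, no form is $W$-flat on two of the sections $E_j$ with $j\in I$. There are $\nu(n)$ such sections. For $d\ge2$, exactly $2^{n-d+1}-1$ of them have dimension at least $d$. ∎

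## 5 Lattice closures of higher dimension

The *$k$-dimensional lattice closure* of $P$, studied in [7], is
$$P^{[k]}=\bigcap_{\Pi\in\mathbb Z^{k\times n}}\operatorname{conv}\{(x,y)\in P^{LP}:\Pi x\in\mathbb Z^k\}.$$
It equals the split closure for $k=1$ [3] and the CC closure for $k=2$ [5, Theorem 3.1]. In these two cases the infinite disjunction $\Pi x\in\mathbb Z^k$ can be replaced by one finite pattern of dimension $k$. Let $P(N,s)$ be the set of points of $P^{LP}$ that satisfy all $(N,s)$-cuts.

**Theorem 5.1.** *Let $k\ge2$. There is an $s$ such that $P(N,s)\subseteq P^{[k]}$ for all rational mixed-integer sets $P$, with any number of integer variables, if and only if $N\ge\nu(k)$.*

*Proof.* When $n=k$ we have $P^{[k]}=\operatorname{conv}(P)$, so necessity follows from Theorem 4.1.

For sufficiency we use the substitution from [5]. Fix $\Pi\in\mathbb Z^{k\times n}$, and consider the set
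$$Q=\{(z,x,y):(x,y)\in P^{LP},\ z=\Pi x,\ z\in\mathbb Z^k\},$$
which has $k$ integer variables. Its convex hull is a rational polyhedron by Meyer's theorem [14]. Hence so is the projection $\operatorname{conv}\{(x,y)\in P^{LP}:\Pi x\in\mathbb Z^k\}$.

Each inequality in a rational description of this projection is valid for $Q$. By Theorem 3.1 it is a $(\nu(k),s)$-cut for $Q$, obtained with some matrix $\Pi'$, where $s$ depends only on $k$. The preimage of a void atom under $x\mapsto\Pi x$ is void. So the same pattern, with the matrix $\Pi'\Pi$, shows that the inequality is a $(\nu(k),s)$-cut for $P$. Unused coordinates can be added to obtain any larger $N$. ∎

A finite family of patterns has bounded size, and $\nu(k)>k$ for $k\ge3$. Thus a finite family of patterns of dimension $k$ can give the $k$-dimensional lattice closure of every $P$ only when $k\le2$.

## 6 Other consequences

Suppose that $P\neq\emptyset$ and $\operatorname{rank}(A)=k\ge2$. As in [5, Theorem 4.1], a unimodular change of variables makes the last $n-k$ columns of $A$ zero. The corresponding variables are unrestricted, so they occur in no valid inequality. By Theorem 3.1, every rational valid inequality is a $(\nu(k),s)$-cut, with $s$ depending only on $k$.

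The lower bound also applies to lattice reformulations [1, 10], which change the lattice basis once and then branch on variables. The leaves of a branch-and-bound tree with $t$ branchings on $N$ fixed forms are the atoms of a pattern of dimension $N$ and size $2t$. Suppose that $N<\nu(n)$ and that the tree proves $K_L\cap\mathbb Z^n=\emptyset$. Then (3) and (7) give
$$t=\Omega\big(L^{1/(2N+3)}\big),$$
which for fixed $n$ is exponential in the encoding length. Already for $n=3$, this holds for every choice of basis, and it still holds if one additional branching form is allowed. With five suitable forms, Proposition 3.2 gives a tree of constant size for every rational polyhedron in $\mathbb R^3$ without integer points.

## A Appendix

**Lemma A.1.** *Consider a pattern of dimension $N$ and size $s\ge1$, and a matrix $\Pi\in\mathbb Z^{N\times n}$. Let $K\subseteq\mathbb R^n$ be a compact convex set that meets only void atoms. Let $E$ be an affine subspace that meets both $K$ and $\mathbb Z^n$. Then for some inequality $az\le\beta$ in the list (1), the form $a\Pi$ is not constant on $E$ and*
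$$w(a\Pi,K\cap E)\le2N^2N!\,s^{N+3}.$$

*Proof.* Let $a_iz\le\beta_i$, $i=1,\dots,t$, be the listed inequalities for which $a_i\Pi$ is not constant on $E$. Let $U\subseteq\mathbb R^N$ be the common kernel of the other listed normals. By Cramer's rule, $U$ is spanned by at most $N$ integer vectors whose entries are at most $N!\,s^N$ in absolute value. Put $C=N^2N!\,s^{N+1}$, and fix $x_0\in E\cap\mathbb Z^n$.

Let $x\in E$. Then $\Pi x\in\Pi x_0+U$. Rounding the coefficients of $\Pi x-\Pi x_0$ in the spanning vectors gives an integer point $z\in\Pi x_0+U$ with $|a_i(z-\Pi x)|\le C$ for all $i$.

Suppose that $|a_i\Pi x-\beta_i|>C$ for all $i$. Then $\Pi x$ satisfies the same listed inequalities as $z$, and so does $\Pi x'$ for all $x'\in E$ near $x$. The integer point $z$ belongs to some $D_k$. Hence $D_k(\Pi)$ contains a neighborhood of $x$ in $E$. Its affine hull contains $x_0$, so this atom is not void, and $x\notin K$.

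It follows that $K\cap E$ is covered by the slabs $|a_i\Pi x-\beta_i|\le C$. In particular, $t\ge1$. Let $\delta_i=w(a_i\Pi,K\cap E)$, and assume that all $\delta_i$ are positive, since otherwise we are done. Choose $x_i,x_i'\in K\cap E$ with $a_i\Pi(x_i'-x_i)=\delta_i$. Let $\xi_1,\dots,\xi_t$ be independent and uniform on $[0,1]$, and consider the random point
$$x=\frac1t\sum_{i=1}^t\big((1-\xi_i)x_i+\xi_ix_i'\big)\in K\cap E .$$
Given the other variables $\xi_j$, the value $a_i\Pi x$ is uniform on an interval of length $\delta_i/t$. So $x$ lies in the $i$th slab with probability at most $2Ct/\delta_i$. These probabilities sum to at least $1$, and therefore $\delta_i\le2Ct^2\le2Cs^2$ for some $i$. ∎
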